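# IDENTIFIABILITY AND MAXIMUM LIKELIHOOD ESTIMATION OF VARIANCE AND RANGE UNDER AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Gaussian random field with covariance $\sigma^2\exp(-\alpha\|t-s\|)$ be observed on a bounded region in dimension two or three. It is known that $\sigma^2$ and $\alpha$ can be separated under the $\ell_1$ norm but not under a Euclidean norm. We prove that Euclidean norms are the only ones for which separation fails. This is part of a complete classification, in every dimension $d\ge2$, of the equivalent pairs of Gaussian measures with anisotropic powered exponential covariances. No smoothness is assumed, and the answer involves a sharp Sobolev condition on the anisotropy. When that condition fails, one realization identifies an entire mixing distribution of ranges. We also show that the Kullback–Leibler error of the maximum likelihood estimator of $(\sigma^2,\alpha)$ has exponential tails, uniformly over all finite designs. Hence this estimator attains the best possible rate under every sampling scheme, and it is consistent under every dense scheme whenever the parameters are identifiable.

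*Key words and phrases.* Gaussian random fields, fixed-domain asymptotics, equivalence of measures, stable laws, maximum likelihood estimation, irregular sampling.

## 1. Introduction

Exponential and powered exponential covariance functions are standard in geostatistics and in the analysis of computer experiments [Sacks, Welch, Mitchell and Wynn (1989), Stein (1999)]. The simplest of them have the form

$$\sigma^2\exp\{-\alpha\|t-s\|\},\qquad s,t\in D,\tag{1.1}$$

where $D\subset R^d$ is bounded. Since only one realization is available, the first question is whether the data determine $\sigma^2$ and $\alpha$ at all.

For $d=1$ they determine only $\sigma^2\alpha$; see Ying (1991). Ying (1993) found that for $d\ge2$ and a weighted $\ell_1$ norm, maximum likelihood on a complete lattice estimates all the parameters consistently. His Remark 2 contrasts this with the Euclidean norm, for which only $\sigma^2\alpha$ is identifiable when $d\le3$, and attributes the difference to the product form of the $\ell_1$ covariance. His Remark 6 asks for results without the lattice.

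The two examples have since been developed separately. Product covariances on lattices were studied further by van der Vaart (1996) and Loh (2005). For the isotropic Matérn family, variance and range are confounded when $d\le3$ [Zhang (2004)] and can be separated when $d\ge5$ [Anderes (2010)]; for $d=4$ see Bolin and Kirchner (2023) and Pillai (2026). Kaufman and Shaby (2013) treated maximum likelihood for the identifiable combination when $d\le 3$.

The most general results known to us are those of Castruccio (2026a, b). He determines the identifiable parameters when the spectral density is comparable to a single power of the frequency and has an expansion with twice differentiable angular coefficients. Under further conditions on the design and the likelihood, he proves that maximum likelihood is efficient. These spectral assumptions exclude Ying's model, every polyhedral norm and every $\ell_r$ norm with $r<2$.

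Here we determine exactly which geometries separate variance from range. It turns out that product structure is not needed: the parameters in (1.1) are identifiable for every non-Euclidean norm for which (1.1) is a covariance. We obtain this by classifying all covariances $\sigma^2e^{-\gamma}$ with $\gamma$ homogeneous of degree $q\in(0,2)$. Their spectral densities may decay at different rates in different directions, so we do not expand them. We use instead that the admissible differences between equivalent covariances form an algebra. If two ranges are confounded, this algebra contains one nontrivial function of $\gamma$. It must then contain many others, and this forces $\gamma$ to be regular. The same algebra, restricted to a finite design, controls the likelihood.

Section 2 contains notation and assumptions. The identifiability theorems are stated in Section 3 and proved in Section 4. Section 5 treats maximum likelihood under arbitrary sampling schemes.

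## 2. Notation and assumptions

Throughout, $d\ge2$ and $D\subset R^d$ is bounded with nonempty interior. We write $|x|$ for the standard Euclidean length, $S$ for the unit sphere and $H^\kappa$ for the $L^2$ Sobolev space of order $\kappa$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. For kernels and matrices, this refers to the positive definite order.

A *stable exponent* of index $q\in(0,2)$ is a function

$$\gamma(x)=\int_S|x^Tu|^q\,m(du),\tag{2.1}$$

where the *spectral measure* $m$ is finite, symmetric and not concentrated on a hyperplane. These are exactly the continuous functions, positive off the origin and homogeneous of degree $q$, for which $e^{-\gamma}$ is a covariance [Samorodnitsky and Taqqu (1994), Chapter 2]. Thus every norm admissible in (1.1) is a stable exponent of index 1. This includes all norms in the plane [Ferguson (1962)] and the $\ell_r$ norms, $1\le r\le2$, in every dimension. The exponent $\sum\theta_i|x_i|^q$ used in computer experiments has an atomic spectral measure.

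We call $\gamma$ *regular* if $m$ has a strictly positive density belonging to $H^{d/2}(S)$. Elements of this space are continuous, because $S$ has dimension $d-1$. We call $\gamma$ *exceptional* if one of the following holds:

$$q=1,\quad d\le3\quad\text{and}\quad \gamma(x)=(x^TBx)^{1/2}\text{ for a positive definite }B;\tag{2.2}$$

$$q>d/2\quad\text{and}\quad\gamma\text{ is regular}.\tag{2.3}$$

A *profile* is a function $\Phi(z)=\int e^{-\alpha z}\mu(d\alpha)$, where $\mu$ is a nonzero finite measure on $(0,\infty)$ with finite moments of all positive orders. Examples are finite sums of exponentials and the generalized Cauchy profiles $\sigma^2(1+\alpha z)^{-b}$. For a covariance function $K$, let $P[K]$ be the law on $R^D$ of the zero-mean Gaussian field with covariance $K(t-s)$.

Fourier transforms are normalized by $y(x)=\int\hat y(\xi)e^{ix^T\xi}d\xi$. Let $p_\alpha$ be the transform of $e^{-\alpha\gamma}$, and put $p=p_1$. These are symmetric stable densities, and

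$$p_\alpha(\xi)=\alpha^{-d/q}p(\alpha^{-1/q}\xi),\qquad p_\alpha*p_\beta=p_{\alpha+\beta}.\tag{2.4}$$

The reproducing kernel Hilbert space of $e^{-\gamma}$ has norm $\|y\|^2=\int|\hat y|^2/p$, and $\sup|y|\le\|y\|$. For a function $y$ on a set $E$, let $\|y\|_E\in[0,\infty]$ be the smallest norm of an extension of $y$.

The function $\gamma(s)+\gamma(t)$ is a stable exponent on $R^{2d}$ with density $p\otimes p$, so the same definitions apply to it. For $g$ on $R^d$ and $E\subset R^{2d}$, put

$$[g]_E=\|(s,t)\mapsto g(s-t)\|_E,\qquad \|g\|_*^2=\int|\hat g|^2/p^2 .$$

We use the Feldman–Hájek theorem in the following form [Neveu (1968)]. The measures $P[K_1]$ and $P[K_2]$ are either equivalent or orthogonal. They are equivalent if and only if $K_1\asymp K_2$ on $D$ and $K_2-K_1$ belongs to the reproducing kernel Hilbert space of $K_1\otimes K_1$ on $D\times D$. When $K_1\asymp e^{-\gamma}$ on $D$, the second condition reads

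$$[K_2-K_1]_{D\times D}<\infty.\tag{2.5}$$

## 3. Identifiability

The first theorem is the classification. The second shows how much more than variance and range can be identified. Both are proved in Section 4.

**THEOREM 1.** *Let $\gamma_1,\gamma_2$ be stable exponents, possibly of different indices, and suppose $(\sigma_1^2,\gamma_1)\ne(\sigma_2^2,\gamma_2)$. Then $P[\sigma_1^2e^{-\gamma_1}]$ and $P[\sigma_2^2e^{-\gamma_2}]$ are equivalent if*

$$\sigma_1^2\gamma_1=\sigma_2^2\gamma_2\quad\text{and}\quad\gamma_1\text{ is exceptional},\tag{3.1}$$

*and orthogonal otherwise. In particular, distinct values of $(\sigma^2,\alpha)$ in* (1.1) *always give orthogonal measures, unless $d\le3$ and the norm comes from an inner product.*

REMARK 1. The classical nonidentifiability of the exponential model is therefore unstable. It disappears under any admissible perturbation of the unit ball, however small and smooth, that does not produce an ellipsoid. The reason lies in the second-order term $\sigma^2\alpha^2\|x\|^2/2$ of (1.1). This term can be detected unless it is a polynomial.

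REMARK 2. When $q>d/2$, the dividing line is one of smoothness. In the plane with $1<q<2$, variance and range are confounded exactly when $m$ has a positive, absolutely continuous density with a square integrable derivative. One jump or one zero of the density (together with its antipode) makes both parameters identifiable. The answer never depends on $D$.

**THEOREM 2.** *Let $\gamma$ be a stable exponent and let $\Phi_1,\Phi_2$ be profiles.*

(i) *If $m\notin H^{d/2}(S)$, then $P[\Phi_1(\gamma)]$ and $P[\Phi_2(\gamma)]$ are orthogonal whenever $\Phi_1\ne\Phi_2$.*

(ii) *If $\gamma$ is regular, they are equivalent if and only if $\Phi_1^{(j)}(0)=\Phi_2^{(j)}(0)$ for every integer $j$ with $1\le j\le1+d/(2q)$ such that $\gamma^j$ is not a polynomial.*

REMARK 3. Consider the nested model $\sum_k\sigma_k^2e^{-\alpha_k\|x\|}$ in the plane, with distinct $\alpha_k$. Under a Euclidean norm, only $\sum\sigma_k^2\alpha_k$ is identifiable. Under any other regular norm, exactly $\sum\sigma_k^2\alpha_k$ and $\sum\sigma_k^2\alpha_k^2$ are identifiable. Under a polygonal norm, or an $\ell_r$ norm with $1\le r<2$, all the components and their number are identifiable. Indeed, these last norms are not locally in $H^3$ away from the origin, so part (i) applies by Lemma 5(i) below.

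REMARK 4. When the spectral densities have smooth expansions, part (ii) is the criterion of Castruccio (2026a), which has a forerunner in Anderes (2010). The main new assertions are part (i) and the necessity of (3.1), where nothing is assumed about the decay of the spectral density.

## 4. Proofs of Theorems 1 and 2

We need five lemmas. The first is an estimate of Li–Yau type; compare Weber and Zacher (2023) for rotation invariant densities. Its proof uses LePage's representation of a symmetric stable law as a Gaussian mixture.

**LEMMA 1.** *There are constants $M$ and $C$, depending only on $\gamma$, such that for all $\xi$ and $\eta$,*

$$\lambda^{-M}p(\xi)\le p(\lambda\xi)\le p(\xi),\qquad\lambda\ge1,\tag{4.1}$$

$$p(\xi)\le C(1+|\eta|)^Mp(\xi+\eta),\tag{4.2}$$

$$|\log p(\xi+\eta)-\log p(\xi)|\le C|\eta|^{q/4},\qquad|\eta|\le1.\tag{4.3}$$

PROOF. Let $\{(r_j,u_j)\}$ be a Poisson process on $(0,\infty)\times S$ with intensity $c_0r^{-1-q/2}dr\,m(du)$, and put $A=\sum r_ju_ju_j^T$. Almost surely the sum converges, since $q<2$, and is positive definite, since the $u_j$ span $R^d$. For a suitable $c_0$ we have $Ee^{-x^TAx/2}=e^{-\gamma(x)}$. Integration in $x$ gives $E(\det A)^{-1/2}<\infty$. Hence $p(\xi)=E\phi_A(\xi)>0$ for every $\xi$, where $\phi_A$ is the $N(0,A)$ density.

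Fix $\xi$ and let $Q=\xi^TA^{-1}\xi$. Then

$$Q=\sum r_j(u_j^TA^{-1}\xi)^2,\qquad d=\sum r_ju_j^TA^{-1}u_j.\tag{4.4}$$

For an added point $(r,u)$, set

$$A'=A+ruu^T,\quad a=u^TA^{-1}u,\quad \tau=(u^TA^{-1}\xi)^2/a,\quad w=(1+ra)^{-1}.$$

The rank one inversion formula gives

$$r(u^TA'^{-1}\xi)^2=\tau w(1-w),\qquad ru^TA'^{-1}u=1-w,$$

$$\phi_{A'}(\xi)=\phi_A(\xi)\,w^{1/2}e^{\tau(1-w)/2}.$$

Multiply the identities (4.4) by $\phi_A(\xi)$, apply Mecke's formula [Last and Penrose (2018), Theorem 4.1] and change variables from $r$ to $w$. With $k_\tau(w)=w^{(q-1)/2}(1-w)^{-q/2}e^{\tau(1-w)/2}$, we get

$$E[Q\phi_A(\xi)]=c_0E\Big[\phi_A(\xi)\int_Sa^{q/2}\int_0^1\tau w\,k_\tau(w)\,dw\,m(du)\Big],$$

$$d\,p(\xi)=c_0E\Big[\phi_A(\xi)\int_Sa^{q/2}\int_0^1k_\tau(w)\,dw\,m(du)\Big].$$

The ratio $\int\tau wk_\tau/\int k_\tau$ is continuous in $\tau\ge0$, and by Watson's lemma it tends to $q+1$ as $\tau\to\infty$. It is therefore bounded. Also $\int k_\tau\ge\int k_0>0$. Finally, if $e$ is a unit eigenvector for the largest eigenvalue $\Lambda$ of $A^{-1}$, then $\int a^{q/2}dm\ge\Lambda^{q/2}\gamma(e)\ge c\Lambda^{q/2}$. Write $P_\xi$ for the law of $A$ weighted by $\phi_A(\xi)/p(\xi)$. We have shown that, uniformly in $\xi$,

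$$E_\xi Q\le M,\qquad E_\xi\Lambda^{q/2}\le C.\tag{4.5}$$

Since $\xi^T\nabla\log p(\xi)=-E_\xi Q\in[-M,0]$, (4.1) follows.

For $L\ge1$, the event $\{Q\le L,\ \Lambda\le L\}$ has $P_\xi$-probability at least $1-CL^{-q/2}$. On this event,

$$(\xi+\eta)^TA^{-1}(\xi+\eta)\le Q+2L|\eta|+L|\eta|^2\le L(1+|\eta|)^2.$$

A large fixed $L$ gives $p((\xi+\eta)/(1+|\eta|))\ge cp(\xi)$, and (4.2) follows from (4.1). For $0<|\eta|\le1$, the choice $L=|\eta|^{-1/2}$ gives $p(\xi+\eta)\ge(1-C|\eta|^{q/4})p(\xi)$. Exchanging the two points, and using (4.2) when $\eta$ is not small, we obtain (4.3). □

By (2.4) and (4.1), $p_\alpha\asymp p$ uniformly for $\alpha$ in compact subsets of $(0,\infty)$. By (4.2), $1/p$ grows at most polynomially, so every Schwartz function is $O(p)$.

**LEMMA 2.** *Let $Z_1$ have density $p_{1/n}$. There are constants $a$ and $C$ such that, for all integers $n\ge1$ and all $\omega$,*

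$$nE\{p(\omega-Z_1);|Z_1|>2a\}\le Cp(\omega).$$

PROOF. Let $Z_1,\dots,Z_n$ be i.i.d. Their sum has density $p$. By Lévy's maximal inequality, there is an $a$, independent of $n$, such that all their partial sums have length at most $a$ with probability at least $1/2$. Let $\Omega_i$ be the event that $|Z_i|>2a$ and that all partial sums of the sequence with $Z_i$ removed have length at most $a$. On $\Omega_i$ we have $|Z_j|\le2a$ for $j\ne i$, so these events are disjoint. By independence and (4.2),

$$p_2(\omega)=Ep\Big(\omega-\sum Z_j\Big)\ge cnE\{p(\omega-Z_1);|Z_1|>2a\}.$$

It remains to use $p_2\le Cp$. □

The next lemma is a Wiener–Lévy theorem with a polynomial bound that is uniform in the underlying set. Its proof follows Wiener's method of localization.

**LEMMA 3.** (i) *For every set $E$, $\|y_1y_2\|_E\le C_0\|y_1\|_E\|y_2\|_E$, where $C_0\ge1$ depends only on $\gamma$.*

(ii) *Let $E$ be contained in a fixed ball and let $y$ be real on $E$. If $F$ is holomorphic and $|F|\le1$ on the complex $\varepsilon$-neighborhood of $y(E)$, then*

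$$\|F(y)\|_E\le C(1+\|y\|_E)^{M_1}.$$

*The constants depend only on $\gamma$, $\varepsilon$ and the ball.*

PROOF. Part (i) follows by applying to extensions the inequality

$$|\hat y_1*\hat y_2|^2\le p_2\cdot\{(|\hat y_1|^2/p)*(|\hat y_2|^2/p)\}.$$

For (ii), we may assume $\|y\|_E<\infty$. Extend $y$ to a real function with $\|y\|=\|y\|_E$. Choose $\zeta\in C_c^\infty$ whose integer translates sum to 1, and $\chi\in C_c^\infty$ equal to 1 on $\operatorname{supp}\zeta-\operatorname{supp}\zeta$. For an integer $n\ge 1$ and a point $x_0$, put $\delta=n^{-1/q}$ and

$$v(x)=\chi(x)\{y(x_0+\delta x)-y(x_0)\}.$$

Then $\hat v(\omega)=\int\hat y(\xi)e^{ix_0^T\xi}\Delta(\omega,\xi)d\xi$, where $\Delta(\omega,\xi)=\hat\chi(\omega-\delta\xi)-\hat\chi(\omega)$. We have $\int|\Delta|\,d\omega\le C$ and

$$|\Delta(\omega,\xi)|\le C\min(1,\delta|\xi|)\{p(\omega-\delta\xi)+p(\omega)\}.$$

If $\xi$ has density $p$, then $Z_1=\delta\xi$ has density $p_{1/n}$, and $E\min(1,|Z_1|)\le E|Z_1|^{q/2}=Cn^{-1/2}$. Using (4.2) on $\{|Z_1|\le2a\}$ and Lemma 2 on its complement, we find

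$$\int p(\xi)|\Delta(\omega,\xi)|\,d\xi\le Cn^{-1/2}p(\omega).$$

The Cauchy–Schwarz inequality now gives

$$\|v\|^2\le Cn^{-1/2}\iint\frac{|\hat y(\xi)|^2}{p(\xi)}|\Delta(\omega,\xi)|\,d\xi\,d\omega\le Cn^{-1/2}\|y\|^2.$$

Choose $n\asymp(1+\|y\|)^4$ so that $C_0\|v\|\le\varepsilon/2$ for every $x_0$.

For each $j\in Z^d$ such that $\delta(j+\operatorname{supp}\zeta)$ meets $E$, pick $x_j$ in the intersection, and let $v_j$ be the corresponding $v$. By (i) and Cauchy's estimates, the functions

$$G_j=F(y(x_j))\chi+\sum_{l\ge1}\frac{F^{(l)}(y(x_j))}{l!}v_j^l$$

have norm at most $\|\chi\|+1$. On $E$,

$$F(y(x))=\sum_j\zeta(x/\delta-j)\,G_j((x-x_j)/\delta).$$

The sum has $O(\delta^{-d})$ terms. Translations are isometries, and (4.1) gives $\|g(\cdot/\delta)\|^2\le\delta^{d-M}\|g\|^2$. This proves (ii). □

From now on Lemma 3 is applied on $R^{2d}$. Fix $t_0$ and $\rho>0$ such that the ball $B(t_0,2\rho)$ lies in $D$. For $U\subset B(0,\rho)$, let $E(U)=\{(s,t)\in D\times D:s-t\in U\}$. Part (i) of the next lemma corresponds to the sufficient condition for equivalence of Skorokhod and Yadrenko (1973).

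**LEMMA 4.** (i) $[g]_{D\times D}\le C\|g\|_*$.

(ii) *If $[g]_{E(U)}<\infty$, then $g$ agrees on $U$ with a function $y$ such that $\|y\|_*\le C[g]_{E(U)}$.*

(iii) *For $\zeta\in C_c^\infty$ and $\lambda\ge1$, we have $\|\zeta g\|_*\le C_\zeta\|g\|_*$ and $\|g(\cdot/\lambda)\|_*\le\lambda^{d/2}\|g\|_*$.*

(iv) *For every profile $\Phi$, $\Phi(\gamma)\asymp e^{-\gamma}$ as kernels on $D$.*

PROOF. Let $\chi\in C_c^\infty$ be even and equal to 1 on $D$. The function $\chi(t)g(s-t)$ has transform $\hat g(\omega)\hat\chi(\omega+\eta)$. By (4.2), $\int|\hat\chi(\omega+\eta)|^2p(\eta)^{-1}d\eta\le C/p(\omega)$, which gives (i).

For (ii), let $Y$ be the extension of $g(s-t)$ from $E(U)$ with smallest norm. Take $\varphi\in C_c^\infty(B(t_0,\rho))$ with integral 1, and put $y(x)=\int\varphi(t)Y(x+t,t)\,dt$. Then $y=g$ on $U$ and

$$\hat y(\omega)=(2\pi)^d\int\hat Y(\omega,\eta)\hat\varphi(-\omega-\eta)\,d\eta.$$

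By the Cauchy–Schwarz inequality and (4.2), $|\hat y(\omega)|^2\le Cp(\omega)\int|\hat Y(\omega,\eta)|^2p(\eta)^{-1}d\eta$. This gives (ii).

The first assertion of (iii) follows from (4.2) and Young's inequality, and the second from (4.1).

The lower bound in (iv) holds because $\mu$ charges a compact subset of $(0,\infty)$. For the upper bound, let $f(\xi)=\sum c_je^{it_j^T\xi}$ with $t_j\in D$. If $\alpha\ge1$, then $p_\alpha\le\alpha^{M/q}p$. If $\alpha\le1$, we use $f=f*\hat\chi$, which implies $|f|^2\le C|f|^2*p$ and hence

$$\int|f|^2p_\alpha\le C\int|f|^2p_{1+\alpha}\le C\int|f|^2p.$$

Integration with respect to $\mu$ completes the proof. □

**LEMMA 5.** (i) *Let $\kappa\ge0$. Then $m\in H^{\kappa-q-d/2}(S)$ if and only if $\gamma\in H^\kappa_{\rm loc}(R^d\setminus\{0\})$. For the latter, it suffices that $\gamma$ be in $H^\kappa$ near one point of each open ray from the origin.*

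(ii) *Let $1\le a\le d$. If every spherical cap of radius $\delta$ has $m$-measure at most $C\delta^{a-1}$, then*

$$p(\xi)\le C(1+|\xi|)^{-q-a}.\tag{4.6}$$

*In particular,* (4.6) *always holds with $a=1$.*

(iii) *The measure $m$ has a density bounded away from $0$ and $\infty$ if and only if $p(\xi)\asymp(1+|\xi|)^{-d-q}$.*

PROOF. These facts are known. The transform (2.1) multiplies spherical harmonics of even degree $l$ by

$$c_{d,q}(-1)^{l/2}\,\Gamma((l-q)/2)\big/\Gamma((l+d+q)/2),\qquad c_{d,q}\ne0;$$

see Rubin (2002). These multipliers do not vanish and have exact order $l^{-q-d/2}$. Since $m$ is symmetric and $\gamma$ is homogeneous, (i) follows. Part (ii) is inequality (17) of Bogdan and Sztonyk (2007), in the numbering of the arXiv version.

For (iii), recall that $np_{1/n}$ converges vaguely on $R^d\setminus\{0\}$ to the Lévy measure $\nu=c_qr^{-1-q}dr\,m(du)$ [Sato (1999), Corollary 8.9]. With (2.4), this shows that the bounds on $p$ imply those on $m$. Conversely, the bounds on $m$ give the upper bound on $p$ by (ii). Letting $n\to\infty$ in Lemma 2 gives $p(\omega)\ge c\nu(B(\omega,1))$ for large $|\omega|$, which is the lower bound. □

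**PROOF OF THEOREM 2.** Put $\Psi=\Phi_1-\Phi_2$. By (2.5) and Lemma 4(iv), the measures are equivalent if and only if $[\Psi(\gamma)]_{D\times D}<\infty$.

(i) Suppose that they are equivalent and that $\Psi\not\equiv0$. The function $\Psi$ is holomorphic for $\operatorname{Re}z>0$ and vanishes at $+\infty$, so it is not constant. Choose $0<z_1<z_2$ such that $\Psi'\ne0$ on $[z_1,z_2]$ and $U=\{z_1\le\gamma\le z_2\}\subset B(0,\rho)$. The inverse of $\Psi$ on this interval extends holomorphically to a neighborhood of $\Psi([z_1,z_2])$. Lemma 3 therefore gives $[\gamma]_{E(U)}<\infty$. By Lemma 4(ii), $\gamma$ agrees on $U$ with some $y$ satisfying $\|y\|_*<\infty$.

Assume that (4.6) holds for some $a\in[1,d]$. Then $y\in H^{q+a}(R^d)$. The interior of $U$ meets every ray, so Lemma 5(i) yields

$$m\in H^{a-d/2}(S).\tag{4.7}$$

A positive measure in $H^\kappa(S)$ with $\kappa<(d-1)/2$ gives mass $O(\delta^{\kappa+(d-1)/2})$ to caps of radius $\delta$. For $\kappa\le0$ this follows by testing against a smooth bump of width $\delta$, and for $\kappa>0$ from the Sobolev embedding and Hölder's inequality.

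If $a+1/4<d$, we apply this with $\kappa=a-d/2-1/4$, and find that caps have mass $O(\delta^{a-3/4})$. If $a+1/4\ge d$, then (4.7) shows that $m$ has a bounded density. In either case, Lemma 5(ii) gives (4.6) with $a$ replaced by $\min(a+1/4,d)$. Starting from $a=1$, we reach $a=d$ in finitely many steps. Then (4.7) says that $m\in H^{d/2}(S)$, contrary to the hypothesis.

(ii) By Lemma 5, $\|\cdot\|_*$ is equivalent to the norm of $H^{d+q}(R^d)$, and $\gamma\in H^{d+q}_{\rm loc}(R^d\setminus\{0\})$. Let $J=\lfloor1+d/(2q)\rfloor$ and write

$$\Psi(z)=\sum_{j=0}^Jb_jz^j+z^{J+1}h(z),\qquad h\in C^\infty[0,\infty).$$

We first dispose of the remainder. Take $\chi\in C_c^\infty$ equal to 1 on a ball containing $D-D$, and let $\zeta(x)=\chi(x)-\chi(2x)$. Then

$$\chi\gamma^{J+1}h(\gamma)=\sum_{l\ge0}2^{-lq(J+1)}g_l(2^l\,\cdot),\qquad g_l=\zeta\gamma^{J+1}h(2^{-lq}\gamma).$$

Since $d+q>d/2$, the usual estimate for composition with smooth functions [Runst and Sickel (1996), Chapter 5] shows that the $g_l$ are bounded in $H^{d+q}$. The $l$th term of the series thus has norm $O(2^{l(d/2-qJ)})$, and $qJ>d/2$. Hence the series converges in $H^{d+q}$.

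Polynomials have finite $[\,\cdot\,]_{D\times D}$. By Lemma 4(i), equivalence therefore amounts to $[g]_{D\times D}<\infty$, where $g$ is the sum of those terms $b_j\gamma^j$, $j\le J$, that are not polynomials. If there are no such terms, the measures are equivalent.

Otherwise, let $j$ be the smallest index of such a term, and suppose that $[g]_{D\times D}<\infty$. By Lemma 4(ii), $g$ agrees near the origin with some $y\in H^{d+q}$. Let $\varphi$ be a partial derivative of order $d+2$ of a test function. Split the Fourier integral at $|\xi|=L$ and use $|\hat\varphi(\xi)|\le C|\xi|^{d+2}$. This gives

$$\Big|\int y(\delta x)\varphi(x)dx\Big|\le C_L\delta^{d+2}+C\delta^{q+d/2}\Big(\int_{|\xi|>L}|\hat y|^2|\xi|^{2d+2q}d\xi\Big)^{1/2}.$$

Hence the integral on the left is $o(\delta^{q+d/2})$ as $\delta\to0$. By homogeneity it also equals $b_j\delta^{jq}\int\gamma^j\varphi+o(\delta^{jq})$, and $jq\le q+d/2$. Therefore $\int\gamma^j\varphi=0$. All distributional derivatives of $\gamma^j$ of order $d+2$ vanish, so $\gamma^j$ is a polynomial. This is a contradiction. □

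**PROOF OF THEOREM 1.** Suppose first that the measures are equivalent. Put $\gamma=\gamma_1$, let $q$ be its index, and let $k$ be the difference of the two covariances. Then $[k]_{D\times D}<\infty$.

*Step 1. The exponents are proportional.* By Lemma 4(ii), $k$ agrees near the origin with some $y$ satisfying $\|y\|_*<\infty$. Since $k$ is even, for small $x$ we have

$$k(0)-k(x)=\int(1-\cos x^T\xi)\,\hat y(\xi)\,d\xi.$$

By (4.6) with $a=1$, $(1-\cos x^T\xi)p(\xi)\le C|x|^q$. The integral of this function over $\xi$ is $1-e^{-\gamma(x)}\le C|x|^q$, so its $L^2$ norm is also at most $C|x|^q$. Thus

$$|k(0)-k(x)|\le C_L|x|^2+C|x|^q\Big(\int_{|\xi|>L}|\hat y|^2/p^2\Big)^{1/2}$$

for every $L$, and $k(0)-k(x)=o(|x|^q)$. By homogeneity, the two indices coincide and $\sigma_1^2\gamma_1=\sigma_2^2\gamma_2$. After rescaling the field and, if necessary, exchanging the two measures, we may assume that

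$$k=\Psi(\gamma),\qquad\Psi(z)=\beta^{-1}e^{-\beta z}-e^{-z},\qquad0<\beta<1.\tag{4.8}$$

*Step 2. Equivalence on $D$ implies $\|k\|_*<\infty$.* Take $\chi\in C_c^\infty(B(0,\rho))$ equal to 1 near the origin. Let $\zeta(x)=\chi(x)-\chi(2x)$ and $U=\operatorname{supp}\zeta$. By homogeneity,

$$k=\chi k+\sum_{j\ge1}k_j(2^{-j}\,\cdot),\qquad k_j=\zeta\,\Psi(2^{jq}\gamma).\tag{4.9}$$

Lemma 4 gives $\|\chi k\|_*<\infty$.

On $U$, the values of $\gamma$ lie in an interval $[z_1,z_2]\subset(0,\infty)$, and $\Psi'(z)=e^{-z}-e^{-\beta z}$ does not vanish there. On a fixed complex neighborhood of $\Psi([z_1,z_2])$, the inverse $\Psi^{-1}$ is therefore holomorphic with real part at least $z_1/2$. On this neighborhood, $F_j=\Psi(2^{jq}\Psi^{-1})$ satisfies $|F_j|\le C\exp(-c2^{jq})$. Since $\Psi(2^{jq}\gamma)=F_j(k)$ on $U$, Lemmas 3 and 4 give

$$\|k_j(2^{-j}\,\cdot)\|_*\le C2^{jd/2}\exp(-c2^{jq}).$$

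Summing in (4.9), we conclude that

$$\|k\|_*^2=\int\Big(\frac{p_\beta(\xi)}{\beta p(\xi)}-1\Big)^2d\xi<\infty.\tag{4.10}$$

*Step 3. The exponent is regular.* Put $\lambda=\beta^{-1/q}>1$ and

$$G(\xi)=\log\frac{p_\beta(\xi)}{\beta p(\xi)}=\log\frac{\lambda^{d+q}p(\lambda\xi)}{p(\xi)}.$$

The function $G$ is bounded by (4.1), so $G\in L^2$ by (4.10). Suppose that $|\xi|\ge1$ and $|G(\xi)|=g>0$. By (4.1) and (4.3), $|G|\ge g/2$ on the cylinder

$$\{r\xi+\eta:\ 1\le r\le1+cg,\ \eta\perp\xi,\ |\eta|\le cg^{4/q}\}.$$

It follows that $|\xi|\,g^{3+4(d-1)/q}\le C\int G^2$. Thus $|G(\xi)|\le C|\xi|^{-\varepsilon}$ for some $\varepsilon>0$.

The function $f(\xi)=\log\{|\xi|^{d+q}p(\xi)\}$ satisfies $f(\lambda\xi)-f(\xi)=G(\xi)$. Summing along geometric progressions shows that $f$ is bounded on $|\xi|\ge1$. By Lemma 5(iii), $m$ has a density bounded away from zero. By Theorem 2(i), this density belongs to $H^{d/2}(S)$. Hence $\gamma$ is regular.

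*Step 4. The regular case.* An exponent of the form (2.2) is regular by Lemma 5, since it is smooth off the origin and $p$ is a multivariate Cauchy density. So both directions of the theorem are reduced to deciding when (4.8) gives equivalent measures for a regular $\gamma$.

We have $\Psi'(0)=0$ and $\Psi^{(j)}(0)\ne0$ for $j\ge2$. By Theorem 2(ii), equivalence holds exactly when $\gamma^j$ is a polynomial for all $2\le j\le1+d/(2q)$. If $q>d/2$, there is no such $j$, and we obtain (2.3). If $q\le d/2$, then $\gamma^2$ must be an even homogeneous polynomial of degree $2q\in(0,4)$. This means that $q=1$ and $\gamma^2$ is a quadratic form. In that case $\gamma^3$ is even and homogeneous of degree 3, so it is not a polynomial. The condition then holds exactly when $1+d/2<3$, and we obtain (2.2). □

## 5. Maximum likelihood under arbitrary sampling schemes

Orthogonality does not by itself say that maximum likelihood finds the parameters. We now show that it does.

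Fix a stable exponent $\gamma$ and a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior. For $\theta=(\sigma^2,\alpha)$, let $K_\theta=\sigma^2e^{-\alpha\gamma}$. The field is observed on an arbitrary set $T\subset D$ of $N$ distinct points. Let $\Sigma_\theta$ be the covariance matrix, $l(\theta)$ the logarithm of the likelihood, and $\hat\theta$ a measurable maximizer of $l$ over $\Theta$. The Kullback–Leibler divergence is $I(\theta_0,\theta)=E_{\theta_0}\{l(\theta_0)-l(\theta)\}$; it is not divided by $N$.

**THEOREM 3.** *There are constants $c$ and $C$, depending only on $\gamma$, $D$ and $\Theta$, such that for every finite $T\subset D$, every $\theta_0\in\Theta$ and every $x>0$,*

$$P_{\theta_0}\{I(\theta_0,\hat\theta)+l(\hat\theta)-l(\theta_0)\ge x\}\le Ce^{-cx}.\tag{5.1}$$

Both $I(\theta_0,\hat\theta)$ and $l(\hat\theta)-l(\theta_0)$ are nonnegative, so (5.1) bounds each of them.

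**THEOREM 4.** *Let $T_n\subset D$ be finite designs, not necessarily nested, of sizes $N_n$.*

(i) *Let $g:\Theta\to R$ be continuous and let $\varepsilon_n>0$. If some estimator of $g(\theta)$ has error $O_P(\varepsilon_n)$ uniformly on $\Theta$, then so does $g(\hat\theta)$.*

(ii) *Suppose that $\operatorname{dist}(t,T_n)\to0$ for every $t$ in some open ball. If $\gamma$ is not exceptional, then $\hat\theta\to\theta_0$ in probability, uniformly in $\theta_0\in\Theta$, and for interior $\theta_0$,*

$$\sqrt{N_n}\,\Big\{\Big(\frac{\det\Sigma_{\hat\theta}}{\det\Sigma_{\theta_0}}\Big)^{1/N_n}-1\Big\}\to_{\mathscr D}N(0,2).\tag{5.2}$$

*If $\gamma$ is exceptional, neither $\sigma^2$ nor $\alpha$ has a consistent estimator.*

REMARK 5. Part (i) says that maximum likelihood attains the minimax rate, whatever that rate may be for the given geometry and design. On a lattice with the $\ell_1$ norm, $(\det\Sigma_\theta)^{1/N}$ is proportional to $\sigma^2\alpha^d$ to first order. Thus (5.2) is the counterpart, for general exponents and designs, of formula (3.2) of Ying (1993). Unlike Theorem 1, the results of this section take $\gamma$ as known up to scale. We do not obtain a limit law for $\hat\alpha$ alone.

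Let $R$ be the matrix of $e^{-\gamma}$ on $T$, and let $\|\cdot\|_F$ be the Frobenius norm. Define

$$\varrho(\theta,\theta')=[K_\theta-K_{\theta'}]_{T\times T}=\|R^{-1/2}(\Sigma_\theta-\Sigma_{\theta'})R^{-1/2}\|_F$$

and $\Theta_r=\{\theta\in\Theta:\varrho(\theta,\theta_0)\le r\}$. The main task is to bound the entropy of $\Theta_r$ independently of $T$. The idea is that three distinct ranges in $\Theta_r$ control two functions of $\gamma$, and that these two generate all the others up to a space of bounded dimension.

Let $b=1+\sup_{s,t\in D}\gamma(s-t)$. Given $\theta_1,\theta_2,\theta_3\in\Theta$ with $\tau=\min_{i\ne j}|\alpha_i-\alpha_j|>0$, consider the two-dimensional real space

$$\mathcal W=\Big\{f(z)=\sum_{i=1}^3c_i\sigma_i^2e^{-\alpha_iz}:\ \sum c_i=0\Big\},$$

and put $|f|_1=\sum|c_i|$.

**LEMMA 6.** *There are constants $\delta_0,\varepsilon_0,C$, depending only on $\Theta$ and $b$, with the following property. For each $z_0\in[0,b-1]$ there are $f_1,f_2\in\mathcal W$ with $|f_i|_1\le C\tau^{-2}$, and a real function $w$ on $\mathcal I=[z_0-\delta_0,z_0+\delta_0]$, such that every entire function $\Psi$ bounded by $1$ on $\{|z|\le b\}$ can be written on $\mathcal I$ as*

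$$\Psi=F(f_1)+G(f_1)f_2+c_\Psi w.\tag{5.3}$$

*Here $c_\Psi$ is a constant, and $F,G$ are holomorphic and bounded by $C$ on the $\varepsilon_0$-neighborhood of $f_1(\mathcal I)$.*

PROOF. Let $Jf=(f',f'',f''')(z_0)$. Inversion of a Vandermonde matrix gives $|f|_1\le C\tau^{-2}|Jf|$ on $\mathcal W$. Every $f\in\mathcal W$ solves $\prod_i(d/dz+\alpha_i)f=0$. This equation has bounded coefficients, and its coefficient $\alpha_1\alpha_2\alpha_3$ is bounded away from zero. Hence $|f(z_0)|\le C|Jf|$, and then

$$\sup_{|z-z_0|\le1}|f(z)|\le C|Jf|,\tag{5.4}$$

uniformly in $\tau$. Let $\kappa>0$ be a small constant, to be fixed below.

Suppose first that some $f_1\in\mathcal W$ has $|Jf_1|=1$ and $|f_1'(z_0)|\ge\kappa$. By (5.4), $f_1$ has a holomorphic inverse on a disc about $f_1(z_0)$ whose radius depends only on $\kappa$ and $C$. For small $\delta_0$ and $\varepsilon_0$, (5.3) holds with $F=\Psi\circ f_1^{-1}$ and the other terms zero.

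Otherwise $|f'(z_0)|\le\kappa|Jf|$ on $\mathcal W$. The plane $J\mathcal W$ then projects bijectively onto its last two coordinates, and there are $f_1,f_2\in\mathcal W$ with

$$Jf_1=(O(\kappa),2,0),\qquad Jf_2=(O(\kappa),0,6).$$

In the rest of this case, (5.4) makes all implied constants and disc radii independent of $\kappa$ and $\tau$. For small $\kappa$, $f_1'$ has a real zero $z_1=z_0+O(\kappa)$. The function

$$w(z)=(z-z_1)\Big\{\frac{f_1(z)-f_1(z_1)}{(z-z_1)^2}\Big\}^{1/2}$$

is real on the real axis and satisfies $w^2=f_1-f_1(z_1)$ and $w'(z_1)=1+O(\kappa)$. It has a holomorphic inverse on a disc $|w|<c_1$. Any holomorphic function $f$ of $w$ on this disc splits as $f^+(w^2)+wf^-(w^2)$.

At $z_1$, the first two derivatives of $f_2$ are $O(\kappa)$ and the third is $6+O(\kappa)$. By the chain rule,

$$f_2^-(v)=O(\kappa)+\{1+O(\kappa)\}v+O(v^2).$$

For small $\kappa$, Rouché's theorem gives a zero $v_1=O(\kappa)$ of $f_2^-$ such that $(v-v_1)/f_2^-(v)$ is holomorphic and bounded on a fixed disc $|v|<c_2$. The same is then true of

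$$H(v)=\frac{\Psi^-(v)-\Psi^-(v_1)}{f_2^-(v)}.$$

By construction,

$$\Psi=(\Psi^+-Hf_2^+)(w^2)+H(w^2)f_2+\Psi^-(v_1)\,w.$$

This has the form (5.3). On $\mathcal I$ we have $|w^2|\le C(\kappa+\delta_0)^2$, which is at most $c_2/2$ for small $\kappa$ and $\delta_0$. We fix $\kappa$ accordingly, and then choose $\delta_0$ and $\varepsilon_0$ to suit both cases. □

**LEMMA 7.** *For $r\ge2$ and $0<\varepsilon\le1$, the set $\Theta_r$ can be covered by $\exp\{C\log^2(r/\varepsilon)\}$ balls of $\varrho$-radius $\varepsilon$, where $C$ does not depend on $T$ or $\theta_0$.*

PROOF. Let $\mathcal A$ be the compact set of values of $\alpha$ that occur in $\Theta_r$. Let $\tau$ be the maximum of $\min_{i\ne j}|\alpha_i-\alpha_j|$ over triples in $\mathcal A$. Then $\mathcal A$ is covered by two closed intervals of radius $\tau$ with centers in $\mathcal A$. If $\tau=0$, the functions $K_\theta$, $\theta\in\Theta_r$, lie in a space of dimension at most two, and the assertion is immediate.

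Assume $\tau>0$, and form $\mathcal W$ from a maximizing triple in $\Theta_r$. Since $\sum c_i=0$, every $f\in\mathcal W$ satisfies $[f(\gamma)]_{T\times T}\le r|f|_1$.

Choose $\eta_1,\dots,\eta_{n_0}\in C_c^\infty(R^{2d})$ that sum to 1 on $D\times D$, such that $\gamma(s-t)$ stays within $\delta_0$ of a point $z_l\in[0,b-1]$ on $\operatorname{supp}\eta_l$. This choice does not involve $T$. Apply Lemma 6 at each $z_l$, and let $V$ be the span of the $n_0$ functions $\eta_l(s,t)w_l(\gamma(s-t))$ on $T\times T$.

Bound the first two terms of (5.3) by Lemma 3 on the set $(T\times T)\cap\operatorname{supp}\eta_l$. Then multiply by $\eta_l$, sum over $l$ and take real parts. We find that every entire $\Psi$ that is real on the real axis satisfies

$$\operatorname{dist}(\Psi(\gamma),V)\le C(r/\tau^2)^{M_2}\sup_{|z|\le b}|\Psi(z)|.\tag{5.5}$$

Here $M_2$ depends only on $\gamma$, and distances are taken in $\|\cdot\|_{T\times T}$.

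Let $\alpha_*$ be the center of one of the two intervals, and let $|\alpha-\alpha_*|\le\tau$. Apply (5.5) to the Taylor remainder

$$\Psi(z)=\sigma^2e^{-\alpha z}-\sigma^2\sum_{j<n}\frac{(\alpha_*-\alpha)^j}{j!}z^je^{-\alpha_*z},$$

which is at most $C(b\tau)^n/n!$ in modulus on $\{|z|\le b\}$. For $n\ge2M_2$, the negative power of $\tau$ cancels, and the right side of (5.5) is at most $r^{M_2}C^n/n!$. This is below $\varepsilon/4$ for some $n\le C\log(r/\varepsilon)$.

Thus all the functions $K_\theta-K_{\theta_0}$, $\theta\in\Theta_r$, lie within $\varepsilon/4$ of one linear space of dimension $n_1\le n_0+2n+1$. Their orthogonal projections lie in its ball of radius $r$, which is covered by $(12r/\varepsilon)^{n_1}$ balls of radius $\varepsilon/4$. The lemma follows. □

**PROOF OF THEOREM 3.** Put $B_\theta=\Sigma_{\theta_0}^{1/2}\Sigma_\theta^{-1}\Sigma_{\theta_0}^{1/2}-\mathrm{Id}$. Let $Z$ be the standard normal vector obtained by multiplying the data by $\Sigma_{\theta_0}^{-1/2}$. Then

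$$W_\theta:=I(\theta_0,\theta)+l(\theta)-l(\theta_0)=-\tfrac12(Z^TB_\theta Z-\operatorname{tr}B_\theta).$$

By Lemma 1, $\Sigma_\theta\asymp R$ uniformly in $\theta$ and $T$. The eigenvalues $\lambda_i$ of $\mathrm{Id}+B_\theta$ therefore lie in a fixed compact subset of $(0,\infty)$. Since $2I(\theta_0,\theta)=\sum(\lambda_i-1-\log\lambda_i)$ and $\Sigma_\theta^{-1}-\Sigma_{\theta'}^{-1}=\Sigma_\theta^{-1}(\Sigma_{\theta'}-\Sigma_\theta)\Sigma_{\theta'}^{-1}$, we obtain

$$\|B_\theta-B_{\theta'}\|_F\asymp\varrho(\theta,\theta'),\qquad I(\theta_0,\theta)\asymp\varrho^2(\theta_0,\theta).\tag{5.6}$$

The Hanson–Wright inequality [Rudelson and Vershynin (2013)] states that

$$P\{|Z^TBZ-\operatorname{tr}B|\ge x\}\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|_{\rm op})\}.$$

In particular, the exponential Orlicz norm of $W_\theta-W_{\theta'}$ is at most $C\varrho(\theta,\theta')$. Let $r\ge2$. By Lemma 7 and the chaining inequality of van der Vaart and Wellner [(1996), Theorem 2.2.4], the supremum of $|W_\theta-W_{\theta'}|$ over pairs in $\Theta_r$ at distance at most $1/r$ has exponential Orlicz norm at most

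$$C\int_0^{1/r}\log^2(r/\varepsilon)\,d\varepsilon+Cr^{-1}\log^2r\le C.$$

A $(1/r)$-net of $\Theta_r$ needs at most $\exp(C\log^2r)$ points, and at each of them $\|B_\theta\|_F\le Cr$ and $\|B_\theta\|_{\rm op}\le C$. A union bound now shows that, for each $a>0$,

$$P\Big\{\sup_{\theta\in\Theta_r}W_\theta\ge ar^2\Big\}\le C_ae^{-c_ar^2}.\tag{5.7}$$

Since $l(\hat\theta)\ge l(\theta_0)$, (5.6) gives $\varrho^2(\theta_0,\hat\theta)\le C_1W_{\hat\theta}$. On the event $\{2^jx\le W_{\hat\theta}<2^{j+1}x\}$, we therefore have $\hat\theta\in\Theta_r$ with $r^2=C_12^{j+1}x$, and $W_{\hat\theta}\ge r^2/(2C_1)$. Summing (5.7) over $j\ge0$ proves (5.1) for large $x$. Increasing $C$ gives it for all $x$. □

**PROOF OF THEOREM 4.** (i) Fix $x>0$. Choose $L$ so that, for large $n$, the given estimator errs by more than $L\varepsilon_n$ with probability less than $e^{-x}/4$ at every $\theta$. If $I(\theta,\theta')\le x$, the two error probabilities of any test between $\theta$ and $\theta'$ sum to at least $e^{-x}/2$ [Tsybakov (2009), Lemma 2.6]. It follows that $|g(\theta)-g(\theta')|\le2L\varepsilon_n$ for every such pair. By Theorem 3, $|g(\hat\theta)-g(\theta_0)|\le2L\varepsilon_n$ with probability at least $1-Ce^{-cx}$.

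(ii) Let $\gamma$ be nonexceptional, let $D_0$ be the ball in the hypothesis, and write $\varrho_n$ for the distance belonging to $T_n$. By (5.1) and (5.6), uniform consistency will follow if, for each $\varepsilon>0$,

$$\inf\{\varrho_n(\theta,\theta'):|\theta-\theta'|\ge\varepsilon\}\to\infty.$$

Suppose this fails. Along a subsequence there are $\theta_n\to\theta$ and $\theta_n'\to\theta'\ne\theta$, and functions $Y_n$ of bounded norm on $R^{2d}$, such that $Y_n(s,t)=(K_{\theta_n}-K_{\theta_n'})(s-t)$ on $T_n\times T_n$. Let $Y$ be a weak limit of a further subsequence. Evaluation at a point is a functional that depends continuously in norm on the point. Approximating points of $D_0$ by points of $T_n$, we get $Y(s,t)=(K_\theta-K_{\theta'})(s-t)$ on $D_0\times D_0$. By (2.5), the two measures are equivalent on $D_0$. This contradicts Theorem 1.

If $\theta_0$ is interior, the likelihood equation for $\sigma^2$ holds with probability tending to 1. The quadratic form in $l(\hat\theta)$ then equals $N_n$, so that

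$$\log\det\Sigma_{\hat\theta}-\log\det\Sigma_{\theta_0}=Z^TZ-N_n-2\{l(\hat\theta)-l(\theta_0)\}.$$

The last term is $O_P(1)$ by Theorem 3. The central limit theorem for $Z^TZ$ gives (5.2).

Finally, suppose that $\gamma$ is exceptional. The rectangle $\Theta$ contains two points with the same value of $\sigma^2\alpha$ that differ in both coordinates. Their measures are equivalent by Theorem 1, so no estimator of either coordinate is consistent at both. □
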